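\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{example}{\textbf{Example}}

\newcommand{\Bs}[1]{\boldsymbol{#1}}
\newcommand{\Fq}{\mathbb{F}_q}

\title{A Short Proof of Tree Identifiability\\ under Randomized Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under randomized network coding, every node accumulates a subspace of the
source space. Jafari Siavoshani, Fragouli and Diggavi proved that, for their
synchronous protocol with waiting times, one steady-state snapshot of these
subspaces determines a tree network with high probability over a large field.
We give a short proof whose only tool is that a proper subspace contains at most
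a fraction $1/q$ of a vector space over $\Fq$. It covers all the rates and
snapshot times that they allow, and it gives an explicit error bound. We then
consider the same protocol on acyclic networks. We show by example that their
min-cut condition does not force the subspaces to be distinct, and we prove that
two snapshots identify the network, with high probability, whenever the incoming
rate of every node equals its min-cut.
\end{abstract}

\section{Introduction}

In a system that uses randomized network coding, a node stores the packets that
reach it and forwards random linear combinations of them \cite{Ho,Chou}. The
span of the stored packets depends on where the node sits in the network. Jafari
Siavoshani, Fragouli and Diggavi \cite{JFD} showed that this dependence can be
strong enough to reveal the topology, without any probe traffic.

We take as the main theorem of their paper its identifiability result for trees,
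\cite[Theorem~3]{JFD}.\footnote{Numbered statements of \cite{JFD} refer to the
arXiv version.} A source distributes $n$ packets over a tree of depth $D$ whose
edges have rate $c$. Each node starts to transmit once it has collected $c+1$
dimensions. The theorem says that the subspaces at a time $t$ with
$2D-1<t<\lfloor n/c\rfloor$ determine the tree with probability $1-O(q^{-1})$,
where $q$ is the field size. It extends to rates that do not increase away from
the source, with $c$ the largest rate.

The original proof has three ingredients. The first is a rate theorem, obtained
from a state-space model and the Schwartz--Zippel lemma, together with a bound
on the time needed to reach steady state \cite[Theorem~2, Lemma~4]{JFD}. The
second is a comparison of sibling nodes, based on formulas for intersections of
random subspaces \cite[Lemmas~1--3 and~5, Corollaries~1 and~2]{JFD}. The third
carries this comparison down the tree \cite[Corollary~4]{JFD} and treats three
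cases, according to the depths of the two nodes compared.

We replace the first two ingredients by one count. A node that has waited has a
dimension to spare, so the packets it sends to a child remain independent even
after we add to them \emph{the first packet that the node itself received}. This
statement gives the rate of every node, its waiting time, and a vector that the
whole subtree of the child is missing. The case distinction then disappears as
well. The complete proof consists of Lemma~\ref{lem:escape} and the two steps of
Theorem~\ref{thm:tree}.

We also treat the companion results of \cite{JFD} on acyclic networks, although
the tree proof does not need them. We reprove the rate theorem, and we recall
why distinct subspaces allow identification from two snapshots
\cite[Theorem~4]{JFD}. The sufficient condition for distinctness in
\cite[Theorem~5]{JFD} fails as stated. We give a counterexample, and prove
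distinctness under a different hypothesis, namely that the incoming rate of each
node equals its min-cut. We do not discuss the applications of \cite{JFD} to
Byzantine attacks and peer-to-peer systems.

The model is given in \S\ref{sec:model} and the sampling lemmas in
\S\ref{sec:tools}. Trees and then general graphs are studied in
\S\ref{sec:infer}, and \S\ref{sec:concl} closes with a discussion.

\subsection{Related Work}

The closest work is \cite{JFD}, which extends the conference paper \cite{ITW}.
We compare with this full version, and we know of no later proof of the tree
theorem. Our Lemma~\ref{lem:escape} is a standard fact and appears as
\cite[Lemma~2]{JFD}. Using the earliest received packets to witness
non-inclusion is also an idea of \cite{JFD}, and our Step~2 is a one-packet form
of their Corollary~4. The simplification comes from Step~1.

Ho \emph{et al.} \cite{Ho} proved that random linear codes achieve the min-cut
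over large fields. Wu \cite{Wu} and Haeupler \emph{et al.} \cite{HKM} analyzed
nodes with buffers by means of time-expanded graphs. Our
Lemma~\ref{lem:chains}, used only for general graphs, is a known result of this
kind. We prove it by the method of Jaggi \emph{et al.} \cite{Jaggi}, who keep
one vector on each flow path and preserve the independence of these vectors.

Other approaches to tomography with network coding use end-to-end observations.
Yao \emph{et al.} \cite{YJC} assume that the receiver knows the random codebooks
of the nodes, and Sattari \emph{et al.} \cite{SFM} send probes.

\section{Model: Network and Protocol}\label{sec:model}

\subsection{Notation}

The network is a directed acyclic graph $G=(V,E)$ with $\vartheta=|V|$ nodes,
all reachable from the source $S$. Its longest path has $D$ edges. Edge $e$ has
a positive integer rate $r_e$. For $v\ne S$, let $c_v$ be the min-cut from $S$
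to $v$ with respect to these rates, and let $c=\max_v c_v$. As in \cite{JFD}, we
assume that
\begin{equation}\label{eq:rate}
r_e\le c_w \quad\text{whenever $e$ leaves a node $w\ne S$.}
\end{equation}

Packets are identified with their coding vectors in $\Fq^n$. The \emph{buffer}
$\Pi_v(t)$ is the span of the packets received by $v$ in slots $1,\ldots,t$. The
source has $\Pi_S(t)=\Fq^n$ for all $t\ge0$. An event holds \emph{with high
probability} (w.h.p.) if its probability is $1-O(q^{-1})$ when all other
parameters are fixed.

\subsection{Network Operation}

We use the synchronous, lossless protocol of \cite[Algorithm~II.1]{JFD}. Each
node $w$ has a waiting time $\tau_w$, with $\tau_S=0$. In every slot $s>\tau_w$
it sends $r_e$ packets on each outgoing edge $e$, and these arrive within the
slot. Each packet is a combination of the stored packets with fresh, independent,
uniform coefficients. It is therefore a uniform vector of $\Pi_w(s-1)$. Unless
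we say otherwise, the waiting times follow the rule of
\cite[Definition~1]{JFD}.

\begin{definition}\label{def:wait}
For $v\ne S$, $\tau_v$ is the first slot in which $\dim\Pi_v$ grows by $c_v$ and
at the end of which $\dim\Pi_v\ge c_v+1$.
\end{definition}

\section{Properties of Random Packets over $\Fq$}\label{sec:tools}

\subsection{Sampling from a Subspace}

The following lemma is all that we need for trees.

\begin{lemma}\label{lem:escape}
Let $U,W$ be subspaces of $\Fq^n$ with $W\nsubseteq U$. A uniform vector of $W$
lies in $U$ with probability at most $1/q$.
\end{lemma}
\begin{IEEEproof}
$U\cap W$ is a proper subspace of $W$, so it has at most $|W|/q$ elements.
\end{IEEEproof}

We always apply the lemma after conditioning on coefficients that determine $U$
and $W$ and do not include those of the new packet.

\subsection{Rate of Independent Packets}

This subsection is used only for general graphs. Here the waiting times are
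arbitrary fixed numbers. We regard an edge of rate $r$ as $r$ parallel unit
edges, so that a transmission is specified by a unit edge and a slot.

\begin{definition}
A \emph{chain} is a sequence of transmissions along the successive edges of a
path that starts at $S$, in strictly increasing slots. Two chains are
\emph{disjoint} if they share no transmission.
\end{definition}

\begin{lemma}\label{lem:chains}
Fix the waiting times and $m\le n$ pairwise disjoint chains. The last packets of
these chains are linearly independent with probability at least $1-mD/q$.
\end{lemma}

The rate theorem \cite[Theorem~2]{JFD} follows, in the form in which it is proved
in \cite[Appendix~B]{JFD}.

\begin{corollary}\label{cor:rate}
Fix the waiting times, a node $v\ne S$, and $k\le n/c_v$ consecutive slots later
than $D+\max_w\tau_w$. There are $c_v$ unit edges into $v$ whose $kc_v$ packets
in these slots are linearly independent with probability at least $1-kc_vD/q$.
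\end{corollary}

Both statements are proved in the Appendix.

\section{Topology Inference}\label{sec:infer}

\subsection{Tree Topologies}

Let $G$ be a tree directed away from $S$. By \eqref{eq:rate}, the edge into $v$
has rate $c_v$, and $c_v\le c_w$ if $w\ne S$ is the parent of $v$. We write
$v\preceq u$ if $v$ lies on the path from $S$ to $u$, endpoints included. Let
$\Bs{y}_u$ be the first packet received by $u$, where the packets of a slot are
taken in a fixed order. Let $\Bs{y}_S$ be any fixed nonzero vector. The idea of
the proof can be seen on four nodes.

\begin{example}
Let $S$ have one child $A$, let $A$ have children $B$ and $C$, and let all rates
be one. Fix $3\le t<n$. W.h.p., the $j$th packet from $A$ to $B$ is drawn from a
space of dimension $j+1$. Only $j-1$ packets precede it, so it has room to avoid
the span of these packets and $\Bs{y}_A$. Hence $\Bs{y}_A\notin\Pi_B(t)$ w.h.p.
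Now $\Bs{y}_C$ is drawn from a space that contains $\Bs{y}_A$, with coefficients
that have no effect on $B$. So $\Bs{y}_C\notin\Pi_B(t)$ w.h.p.\ as well.
\hfill$\blacksquare$
\end{example}

\begin{theorem}\label{thm:tree}
Run the protocol of \S\ref{sec:model} on a tree satisfying \eqref{eq:rate}, and
let $2D-1\le t<n/c$. With probability at least $1-\vartheta(ct+\vartheta)/q$, all
nodes $u,v$ satisfy
\begin{equation}\label{eq:order}
\Pi_u(t)\subseteq\Pi_v(t)\iff v\preceq u.
\end{equation}
In this case the snapshot at time $t$ determines the tree: the parent of
$u\ne S$ is the unique node whose buffer has least dimension among the nodes
$v\ne u$ with $\Pi_u(t)\subseteq\Pi_v(t)$.
\end{theorem}

\begin{IEEEproof}
A node receives only vectors from the buffer of its parent, so $v\preceq u$
implies the inclusion. For the converse we show that
$\Bs{y}_u\in\Pi_u(t)\setminus\Pi_v(t)$ whenever $v\not\preceq u$.

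\emph{Step 1: a child misses the first packet of its parent.}
Call an edge $(w,v)$ \emph{good} if the list formed by $\Bs{y}_w$ and the packets
sent on this edge up to slot $t$ is linearly independent. Condition on the
coefficients used on the path from $S$ to $w$, and suppose that the edges of this
path are good. By induction on $l\ge1$, the node $a$ of depth $l$ on this path
gains $c_a$ dimensions in each of the slots $2l-1,\ldots,t$, and so has
$\tau_a=2l$. In particular $\Bs{y}_w\ne\Bs{0}$.

Consider the $j$th slot in which $w$ transmits, where $\tau_w+j\le t$. The buffer
that $w$ uses has dimension $(j+1)c_w$, or $n$ if $w=S$. In both cases this
exceeds $jc_v$. Just before any packet of this slot is drawn, the list has at
most $1+(jc_v-1)=jc_v$ members, so it does not span the buffer. By
Lemma~\ref{lem:escape}, the new packet falls in the span of the list with
probability at most $1/q$. Thus $(w,v)$ is bad with conditional probability at
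most $ct/q$.

If some edge is bad, there is a bad edge with only good edges above it. Hence all
edges are good except with probability at most $\vartheta ct/q$. When they are,
every $u\ne S$ receives $\Bs{y}_u$ by slot $2D-1\le t$.

\emph{Step 2: the property of being missed passes down the tree.}
Take an edge $(a,b)$ and a node $v$ with $b\not\preceq v$. Condition on the
coefficients used on the paths from $S$ to $a$ and from $S$ to $v$. Neither path
contains $(a,b)$. This fixes $\Pi_v(t)$, while $\Bs{y}_b$, if it is ever sent, is
uniform in a fixed space containing $\Bs{y}_a$. By Lemma~\ref{lem:escape}, the
event
\[
\Bs{y}_a\notin\Pi_v(t)\quad\text{and}\quad\Bs{y}_b\in\Pi_v(t)
\]
has probability at most $1/q$. There are at most $\vartheta^2$ such events.

Suppose now that all edges are good and that none of these events occurs. Let
$v\not\preceq u$, and let $w$ be the last common node of the paths from $S$ to
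$u$ and to $v$. Then $w$ has a child $v'\preceq v$, and Step~1 gives
$\Bs{y}_w\notin\Pi_{v'}(t)\supseteq\Pi_v(t)$. Applying Step~2 to each edge from
$w$ to $u$ gives $\Bs{y}_u\notin\Pi_v(t)$, which proves \eqref{eq:order}. By
\eqref{eq:order} the buffers decrease strictly along every path, and the rule for
the parent follows.
\end{IEEEproof}

The range of $t$ contains the range $2D-1<t<\lfloor n/c\rfloor$ of \cite{JFD}.
Theorem~\ref{thm:tree} therefore includes \cite[Theorem~3]{JFD} and its extension
to different min-cuts. It also includes the extension to undirected trees, since
a packet sent towards the source is already in the buffer of its receiver.

\subsection{General Topologies}

In a general graph, each node also reports the span $\Pi_e(t+1)$ of the packets
received on each incoming edge $e$ up to slot $t+1$. The task is to name the tail
of $e$. The next statement is \cite[Theorem~4]{JFD}. Its original proof is
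already short, and we include that argument for completeness. We make explicit
its assumption that every edge is in use, since an edge that has carried nothing
leaves no trace.

\begin{theorem}\label{thm:two}
Condition on a history up to slot $t$ in which the buffers $\Pi_v(t)$ are
distinct and after which every edge is active in slot $t+1$. With probability at
least $1-\vartheta|E|/q$, the tail of each edge $e$ is the unique node whose
buffer has least dimension among the nodes $v$ with
$\Pi_e(t+1)\subseteq\Pi_v(t)$.
\end{theorem}
\begin{IEEEproof}
Let $w$ be the tail of $e$. The space $\Pi_e(t+1)$ lies in $\Pi_w(t)$ and
contains a fresh uniform vector of it. By Lemma~\ref{lem:escape}, except with
probability at most $\vartheta/q$, every buffer $\Pi_v(t)$ that contains this
vector contains $\Pi_w(t)$. For $v\ne w$ the containment is strict. Now sum over
the edges.
\end{IEEEproof}

It remains to decide when the buffers are distinct. Let $P^l(u)$ be the set of
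nodes that have a path of exactly $l$ edges to $u$. The sufficient condition
stated in \cite[Theorem~5]{JFD}, for nodes with $P^l(u)=P^l(v)=P$, is that the
min-cuts from $P$ to $u$ and to $v$ are at most the min-cut from $S$ to $P$. This
condition is not enough.

\begin{example}\label{ex:counter}
Take the edges $(S,x)$, $(x,w)$, $(w,a)$, $(w,b)$ and the four edges from
$\{a,b\}$ to $\{u,v\}$, all of rate one. Then $P^3(u)=P^3(v)=\{x\}$, and the
three min-cuts in the condition equal one. Let $8\le t<n$. By Step~1 above, the
waiting times of $x,w,a,b$ are $2,4,6,6$ w.h.p., so we may fix them at these
values. Both $\Pi_u(t)$ and $\Pi_v(t)$ lie in $\Pi_w(t-2)$, which has dimension
at most $t-4$.

We construct $t-4$ disjoint chains that reach $u$ by slot $t$. Chain $k$ uses
$(S,x)$ in slot $k$ and $(x,w)$ in slot $k+2$. For $k=1,2$ it continues through
$b$ in slots $k+4$ and $k+6$. For $3\le k\le t-4$ it continues through $a$ in
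slots $k+3$ and $k+4$. The same construction applies to $v$, so
Lemma~\ref{lem:chains} gives
\[
\Pi_u(t)=\Pi_w(t-2)=\Pi_v(t)\quad\text{w.h.p.}
\]
\hfill$\blacksquare$
\end{example}

In this example $u$ and $v$ receive at a rate above their min-cut. When no node
does so, the first packets are again spare, as they are in a tree.

\begin{theorem}\label{thm:dag}
Run the protocol of \S\ref{sec:model} on an acyclic network in which
\begin{equation}\label{eq:tight}
\sum_{e\text{ entering }v} r_e=c_v\quad\text{for every }v\ne S,
\end{equation}
and let $2D-1\le t<n/c$. With probability at least $1-\vartheta^2nD/q$, every
edge is active in slot $t+1$ and, for all $u,v$, we have
$\Pi_u(t)\subseteq\Pi_v(t)$ if and only if every path from $S$ to $u$ contains
$v$. In particular, w.h.p.\ the buffers are distinct and the snapshots at times
$t$ and $t+1$ determine $G$.
\end{theorem}

\begin{IEEEproof}
If every path to $u\ne v$ contains $v$, then so does every path to a parent of
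$u$. The inclusion follows by induction in topological order.

For the converse we first fix the waiting times. Put $\sigma_S=0$ and
\[
\sigma_v=\max\{1+\max_w\sigma_w,\ 2+\min_w\sigma_w\},
\]
where $w$ ranges over the parents of $v$. If the parents use the waiting times
$\sigma$, then by \eqref{eq:tight} slot $\sigma_v$ is the first in which $v$
receives $c_v$ packets and has received more than $c_v$ in total. Suppose that,
with these waiting times, the packets received by each node up to slot $t$ are
independent. Then, by induction on the slot, Definition~\ref{def:wait} makes the
same decisions up to slot $t$ when the same coefficients are used. So we may work
with $\sigma$, provided that we also prove this independence. A node with an
outgoing edge has $\sigma_v\le2D-2$, so all edges are active from slot $2D-1$ on.

Split the edges into unit edges, and write $[e,j]$ for the $j$th transmission on
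$e$. Call an edge $(a,b)$ \emph{slack} if $\sigma_b\ge\sigma_a+2$. If $f$ follows
$e$ on a path, then $[e,j]$ occurs in an earlier slot than $[f,j]$, and so does
$[e,j+1]$ when $e$ is slack. Every node other than $S$ has an incoming slack
edge, and hence is reached from $S$ by a path of slack edges.

Fix $v\ne S$, a node $u$, and a path from $S$ to $u$ that avoids $v$. We allow
$u=S$. Let $a$ be the last node on this path from which $v$ can be reached, and
replace the part from $S$ to $a$ by a path of slack edges. The resulting path $Q$
still avoids $v$, by acyclicity. Every edge that it shares with a path to $v$ is
slack.

By Menger's theorem there are $c_v$ edge-disjoint paths from $S$ to $v$. By
\eqref{eq:tight} they use every unit edge into $v$. For each transmission $[f,j]$
that reaches $v$ by slot $t$, form a chain on the path ending in $f$. Use
transmission $j+1$ on each edge up to and including the last edge shared with
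$Q$, if there is one, and transmission $j$ on the other edges. The last shared
edge is slack and differs from $f$, so this is a chain ending in $[f,j]$. If
$u\ne S$, add the chain of first transmissions along $Q$, which reaches $u$ by
slot $t$.

Chains to $v$ use different edges or different indices, and on $Q$ they use only
indices at least two. So we have at most $ct+1\le n$ disjoint chains. By
Lemma~\ref{lem:chains}, their last packets are independent except with
probability at most $nD/q$. This gives the independence required at $v$, and it
gives $\Pi_u(t)\nsubseteq\Pi_v(t)$ for $u\ne S$. For $u=S$ the non-inclusion
holds because $ct<n$. A union bound over the pairs $u,v$ proves the first
assertion.

In an acyclic graph, two different nodes cannot each lie on a path to the other.
Hence the buffers are distinct, and Theorem~\ref{thm:two} applies.
\end{IEEEproof}

\subsection{Practical Considerations}

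The proof of Theorem~\ref{thm:tree} shows that w.h.p.\ $v\preceq u$ if and only
if $\Bs{y}_u\in\Pi_v(t)$. So the nodes of a tree need not report their buffers.
Each can announce its first coding vector, and then report which of the announced
vectors lie in its buffer.

Condition \eqref{eq:tight} can be met without reducing any min-cut. Lov\'asz
\cite[Theorem~2]{Lovasz} proved that every finite rooted directed multigraph has
a spanning subgraph that preserves the min-cut from the root to every other node,
and in which the in-degree of each such node equals this min-cut. Jo\'o
\cite[Theorem~4.1]{Joo} computes such integer rates in strongly polynomial time.
Some edges may be given rate zero. Theorem~\ref{thm:dag} then identifies the
graph of the edges that carry traffic.

\section{Conclusions and Discussion}\label{sec:concl}

The tree theorem of \cite{JFD} rests on one effect of the waiting rule: a node
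holds more dimensions than the number of packets it has sent to any one child.
Reserving a spare dimension for the first packet of the node reduces the proof to
two applications of Lemma~\ref{lem:escape}. Together with Menger's theorem, the
same idea applies to acyclic networks that satisfy \eqref{eq:tight}.
Example~\ref{ex:counter} shows that buffers can coincide without this condition.
We have not characterized the other rate allocations for which they remain
distinct.

\appendix[Proofs]

\begin{IEEEproof}[Proof of Lemma~\ref{lem:chains}]
Assign to chain $i$ the $i$th standard basis vector of $\Fq^n$. Reveal the
packets of the network one at a time, in chronological order. When a packet of
chain $i$ is revealed, let it replace the vector assigned to that chain. The old
vector lies in the buffer from which the new one is drawn. So, if the $m$
assigned vectors are independent, this buffer is not contained in the span of the
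other $m-1$. By Lemma~\ref{lem:escape}, the replacement destroys independence
with probability at most $1/q$. There are at most $mD$ replacements.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:rate}]
By Menger's theorem there are $c_v$ edge-disjoint paths of unit edges from $S$ to
$v$. For each path and each of the $k$ slots, take the chain that advances along
the path by one edge per slot and reaches $v$ in that slot. All its transmissions
take place, because it starts after slot $\max_w\tau_w$. These $kc_v\le n$ chains
are disjoint, so Lemma~\ref{lem:chains} applies.
\end{IEEEproof}

\end{document}
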